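# The Price of Ties for Follow-the-Perturbed-Leader in Bandit Problems: A Tight Square-Root Law and a Policy That Avoids It

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the finite-time regret of Follow-the-Perturbed-Leader (FTPL) in $K$-armed bandits with $m$ optimal arms. Chen, Lee and Honda (2025) proved a Best-of-Both-Worlds (BOBW) guarantee for FTPL with conditional geometric resampling when $m=1$. We show that ties have a polynomial price for this policy, and we determine its exponent. With $2\le n\le m$ suboptimal arms of gap $\Delta$, the regret is $O((n\log T+\sqrt{mn}\log(m/\Delta))/\Delta)$, and on some instances it is at least $m^{-o(1)}\sqrt{mn}/\Delta$. We then propose Filtered FTPL, which removes this price by one rejection test. It has $O(\sqrt{KT})$ adversarial regret and $O(\sum_{i:\Delta_i>0}\log(1+T\Delta_i^2)/\Delta_i)$ stochastic regret for every $m$ and $T$, with no additive term. It also lowers the cap on the number of resamplings from $O(K\log t)$ to $O(\log t)$.

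## 1. Introduction

In the multi-armed bandit problem, a player pulls one of $K$ arms in each of $T$ rounds and sees only the loss of that arm. Performance is measured by the pseudo-regret against the best fixed arm.

There are two standard models of the losses. In the stochastic setting they are i.i.d., and the benchmark regret is of order $\Gamma\log T$, where $\Gamma=\sum_{i:\Delta_i>0}1/\Delta_i$ and $\Delta_i$ is the suboptimality gap of arm $i$ (Lai & Robbins, 1985). In the adversarial setting the minimax regret is of order $\sqrt{KT}$ (Auer et al., 2002; Audibert & Bubeck, 2009). A policy attaining both rates has a Best-of-Both-Worlds guarantee (BOBW; Bubeck & Slivkins, 2012). The standard example is Tsallis-INF (Zimmert & Seldin, 2021), which solves an optimization problem in each round.

Follow-the-Perturbed-Leader (FTPL) replaces this optimization by random perturbations, and is BOBW for suitable Fréchet-type distributions (Honda et al., 2023; Lee et al., 2024). It estimates losses by Geometric Resampling (GR; Neu & Bartók, 2016). Chen et al. (2025) introduced Conditional Geometric Resampling (CGR), which takes $O(K\log K)$ average time per round. Their main theorem (Theorem 5) states that the BOBW guarantee survives when resampling is capped at $(K\vee4)\log t$ draws.

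That theorem assumes a unique optimal arm, as do the later FTPL analyses of Lee et al. (2026) and Chen & Honda (2026). For Tsallis-INF the assumption is inessential: Ito (2021) proved $O(\Gamma\log T+K)$ regret for any number $m$ of optimal arms. One might expect the same bound for FTPL. We show that it is false.

**Contribution of the Paper** Let $\Delta_{\min}$ be the smallest positive gap and let $Q=m\Gamma/\Delta_{\min}$.

- For the unchanged policy of Chen et al. (2025), we prove $O(\Gamma\log T+\sqrt Q\log(eQ))$ stochastic regret for every $m$.
- We show that the term $\sqrt Q$ is necessary up to a factor $m^{o(1)}$, even with exact importance weights. The lower bound also covers Pareto perturbations.
- We propose Filtered FTPL, whose stochastic bound has no term depending on $m$ and no additive $K$. Its regret can be smaller than that of ordinary FTPL by a factor $K^{1/2-o(1)}$, even when the optimal arm is unique.

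Table 1 compares the guarantees. Appendix A credits the techniques we build on.

*Table 1. All policies have $O(\sqrt{KT})$ adversarial regret. Entries are orders of magnitude. Chen et al. (2025) do not display the terms independent of $T$.*

| Policy | Optimal arms | Stochastic regret | Mean resamplings | Cap |
|---|---|---|---|---|
| Tsallis-INF (Ito, 2021) | any | $\Gamma\log T+K$ | – | – |
| FTPL, GR (Chen & Honda, 2026, rank one) | one | $\Gamma\log T+K/\Delta_{\min}$ | $K$ | none |
| FTPL, CGR II-biased (Chen et al., 2025) | one | $\Gamma\log T$ | $\log K$ | $K\log t$ |
| Same policy (**Theorems 4 and 5**) | any | $\Gamma\log T+\sqrt Q\log(eQ)$ | $\log K$ | $K\log t$ |
| Filtered FTPL (**Theorem 3**) | any | $\sum_{\Delta_i>0}\log(1+T\Delta_i^2)/\Delta_i$ | $1$ | $\log t$ |

## 2. Problem Setup

In round $t$ the environment chooses $\ell_t\in[0,1]^K$, and the player pulls $I_t\in[K]$ and observes $\ell_{t,I_t}$. We write $\mathbb E_t$ for the expectation given the history before round $t$, and $\mu_t=\mathbb E_t[\ell_t]$. Given this history, $\ell_t$ is independent of the player's randomization in round $t$. The pseudo-regret is

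$$\mathcal R(T)=\max_{i\in[K]}\mathbb E\Big[\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i})\Big].$$

In the adversarial setting, $\ell_t$ may depend on the history. In the stochastic setting, the $\ell_t$ are i.i.d. with mean $\mu$, the gaps are $\Delta_i=\mu_i-\min_j\mu_j$, and $m<K$ arms have zero gap.

### 2.1. Follow-the-Perturbed-Leader

Let $\hat L_t=\sum_{u<t}\hat\ell_u$ be the cumulative estimated loss, and let $\eta_t=c/\sqrt t$ for a constant $c>0$. Ordinary FTPL draws $r_1,\dots,r_K$ i.i.d. from a distribution $\mathcal D$ with density $f$ and distribution function $F$, and pulls

$$I_t=\arg\max_i\{r_i-\eta_t\hat L_{t,i}\}.$$

The conditional law of $I_t$ is denoted by $w_t$. Except in Theorem 5, $\mathcal D$ is the Fréchet distribution with shape 2, so $F(x)=e^{-1/x^2}$ for $x>0$.

### 2.2. Geometric Resampling

We use estimators $\hat\ell_t=\ell_{t,I_t}W_te_{I_t}$ with $W_t\ge0$. We call such an estimator *admissible* if, for all $t$ and $i$,

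$$(1-t^{-1/2})\mu_{t,i}\le\mathbb E_t[\hat\ell_{t,i}]\le\mu_{t,i},\qquad \mathbb E_t[\hat\ell_{t,i}^2]\le\frac{2\,\mathbb E_t[\ell_{t,i}^2]}{w_{t,i}}.\tag{1}$$

CGR takes an event $\mathcal A$ that is necessary for selecting $I_t$. It redraws the perturbation conditioned on $\mathcal A$ until $I_t$ is selected again or $G_t$ draws have been made. If this takes $M_t$ draws, it sets $W_t=M_t/\mathbb P(\mathcal A)$. Each draw succeeds with probability $\pi_t=w_{t,I_t}/\mathbb P(\mathcal A)$, and

$$\mathbb E_t[M_t\mid I_t]=\frac{1-(1-\pi_t)^{G_t}}{\pi_t},\qquad\mathbb E_t[M_t^2\mid I_t]\le\frac2{\pi_t^2}.\tag{2}$$

Hence GR, CGR I and CGR II-unbiased, which have $G_t=\infty$, are admissible. CGR II-biased has $G_t\ge(K\vee4)\log t$ and $\pi_t\ge1/(K\vee4)$ (Chen et al., 2025, Appendix C.2), so it is admissible too. So is the exact weight $W_t=1/w_{t,I_t}$.

## 3. Proposed Algorithm

We first express FTPL as a mixture of Tsallis-INF distributions. The proposed policy cuts off the harmful part of this mixture.

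### 3.1. General Idea

Fix $\lambda\in\mathbb R^K$. The function $S(z)=\sum_i(z+\lambda_i)^{-2}$ decreases from $\infty$ to $0$ on $z>-\min_i\lambda_i$. Let $z(s)$ be its inverse, and put

$$p_i(s)=(z(s)+\lambda_i)^{-2},\qquad s>0.$$

Each $p_i(s)$ increases in $s$, and $\sum_ip_i(s)=s$. Adding a constant to all coordinates of $\lambda$ does not change $p(s)$. We write $p_t(s)$ when $\lambda=\eta_t\hat L_t$. Then $p_t(s)/s$ is the Tsallis-INF distribution with regularizer $-2\sum_i\sqrt{x_i}$ and learning rate $\sqrt s\,\eta_t$.

**Lemma 1.** *Let $Z=\max_i(r_i-\lambda_i)$, and let $I$ be the maximizer. For every $b\in(0,\infty]$,*

$$\mathbb P[I=i,\ S(Z)\le b]=\int_0^\infty p_i(s\wedge b)e^{-s}\,ds.$$

*In particular, $\mathbb P[S(Z)\le1]=\alpha:=1-1/e$, and*

$$p_i(1)/e\le\mathbb P[I=i,\ S(Z)\le1]\le p_i(1).$$

The proof is in Appendix B. With $b=\infty$, the lemma says that FTPL is Tsallis-INF with a random, unbounded learning rate. Large values of $s$ can make $w_{t,i}$ much larger than $p_{t,i}(1)$. We exclude them by rejecting the perturbation when $S(Z)>1$. This test evaluates one sum and solves no equation.

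### 3.2. Filtered FTPL

**Algorithm 1** (Filtered FTPL, round $t$)

1. Set $\lambda_i=\eta_t(\hat L_{t,i}-\min_j\hat L_{t,j})$ and $G_t=\lceil11\log(t+1)\rceil$.
2. Draw perturbation vectors until $S(Z)\le1$, making at most $G_t$ draws. Pull the maximizer $I_t$ of the last draw. If no draw was accepted, set $\hat\ell_t=0$ and end the round.
3. Find the largest $\tilde\nu\in\{1,2,4,\dots\}$ with $S(\tilde\nu)\ge1$. Let $\mathcal A=\{r'_{I_t}\ge\lambda_{I_t}+\tilde\nu\}$.
4. Draw $r'$ conditioned on $\mathcal A$ until its maximizer is $I_t$ and its maximum $Z'$ satisfies $S(Z')\le1$, making at most $G_t$ draws. Let $M_t$ be the number of draws.
5. Set $W_t=\alpha M_t/(1-F(\lambda_{I_t}+\tilde\nu))$ and $\hat\ell_t=\ell_{t,I_t}W_te_{I_t}$.

For this policy, $w_t$ denotes the law of $I_t$ given the history and acceptance in Step 2.

**Lemma 2.** *Filtered FTPL satisfies $p_t(1)/e\le w_t\le p_t(1)/\alpha$, and its estimator is admissible. In each round it draws at most $2G_t$ perturbation vectors, and fewer than $13$ in conditional expectation.*

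The proof is in Appendix B.

### 3.3. Comparison with CGR II

Each draw costs $O(K)$, using inverse transform sampling for the conditioned coordinate. Since $1\le z(1)\le\sqrt K$, Step 3 costs $O(K\log\log K)$ by binary search over the exponent. A round therefore takes $O(K\log\log K)$ time on average and $O(K(\log t+\log\log K))$ in the worst case. The corresponding guarantees for CGR II-biased are $O(K\log K)$ and $O(K^2\log t)$.

## 4. Regret Analysis

We state the guarantee for Filtered FTPL first, followed by the upper and lower bounds for ordinary FTPL. In the upper bounds, $C$ denotes constants depending only on $c$.

### 4.1. Regret Bounds

**Theorem 3.** *For every $T\ge1$ and any number of optimal arms, Filtered FTPL satisfies*

$$\mathcal R(T)\le\begin{cases}C\sqrt{KT}&\text{in adversarial bandits,}\\[2pt] C\displaystyle\sum_{i:\Delta_i>0}\frac{\log(1+T\Delta_i^2)}{\Delta_i}&\text{in stochastic bandits.}\end{cases}$$

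**Theorem 4.** *For every $T\ge1$, ordinary FTPL with any admissible estimator, including CGR II-biased, satisfies*

$$\mathcal R(T)\le\begin{cases}C\sqrt{KT}&\text{in adversarial bandits,}\\[2pt] C\,\Gamma\log(eT)+C\sqrt Q\,\log\big(e(T\wedge Q)\big)&\text{in stochastic bandits,}\end{cases}$$

*where $Q=m\Gamma/\Delta_{\min}$.*

For $m=1$ we have $\sqrt Q\le\Gamma$. Thus Theorem 4 contains Theorem 5 of Chen et al. (2025), with no hidden additive term. For $n$ suboptimal arms with a common gap $\Delta$, we have $\sqrt Q=\sqrt{mn}/\Delta$. The next theorem shows that this quantity cannot be avoided.

**Theorem 5.** *Let $\mathcal D$ be supported on $[0,\infty)$, with $\log F$ concave and $x^3f(x)\to2$ as $x\to\infty$. Fix $c>0$, $a\ge1$ and $\delta>0$. For all sufficiently large $m$, all $2\le n\le m$ and all $\Delta\in[m^{-a},m^{-1}]$, there is a stochastic instance with $m$ optimal arms and $n$ arms of gap $\Delta$ on which ordinary FTPL with any admissible estimator satisfies*

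$$\mathcal R(T)\ge m^{-\delta}\,\frac{\sqrt{mn}}{\Delta}\qquad\text{for all }T\ge m/\Delta^2.$$

The conditions hold for the Fréchet distribution with shape 2 and for the Pareto distribution $F(x)=1-(1+x)^{-2}$.

**Remark 1.** At $T=\lceil m/\Delta^2\rceil$, Fréchet FTPL has regret $m^{\pm o(1)}\sqrt{mn}/\Delta$ on these instances. Filtered FTPL has regret $O(n\log m/\Delta)$. Taking $n=2$ and $a$ large shows that ordinary FTPL admits no bound of the form $O(\Gamma\log T)+\mathrm{poly}(K)$.

**Remark 2.** The separation persists with a unique optimal arm. The proof of Theorem 5 allows $m-1$ of the optimal arms to be given gap $\Delta^2/m^2$. At the horizon in Remark 1, this adds only $O(1)$ to the bound of Theorem 3.

### 4.2. Proof Sketch for the Upper Bounds

The complete proofs are in Appendix C. Split the arms into nonempty sets $U$ and $V$, and fix $s>0$. For $J\subseteq[K]$ and $\beta\ge0$, define

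$$\Phi_J(L,\beta)=\max\Big\{\sum_{i\in J}(2\beta\sqrt{x_i}-x_iL_i):x\ge0,\ \sum_{i\in J}x_i=s\Big\},\qquad H=\Phi_{[K]}-\Phi_U\ge0.$$

For $\beta>0$ and $\lambda=L/\beta$, the maximizer for $[K]$ is $p=p(s)$. Let $q=q(s)$ be the maximizer for $U$, extended by zero. It puts the same total mass on fewer arms, so $q_j\ge p_j$ on $U$. Write

$$y_i=\sqrt{p_i},\qquad Y=\sum_{i\in V}y_i.$$

Let $\sigma_i$ be the rank of $\lambda_i$ in increasing order, with ties broken by index, and let $\rho_j\le\sigma_j$ be the rank of $j$ within $U$. The next two lemmas bound the increments of $H$ by $Y$, whatever the size of $U$.

**Lemma 6.** *For $0\le\beta<\beta'$, we have $H(L,\beta')-H(L,\beta)\le2(\beta'-\beta)Y$, where $Y$ is evaluated at $\lambda=L/\beta'$.*

**Lemma 7.** *For every arm $k$ and every $X\ge0$,*

$$H(\lambda+Xe_k,1)\le H(\lambda,1)-X(p_k-q_k)+X^2p_kh_k,$$

*where $h_i=y_i$ for $i\in V$, and $h_j=9\min\{y_j/\rho_j,\ Y/\rho_j^{4/3}\}$ for $j\in U$. In particular, $\sum_kh_k\le37Y$.*

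These lemmas suffice for Filtered FTPL, which uses only $s\le1$. Ordinary FTPL requires integration over all $s$, and this produces an extra term.

**Lemma 8.** *Let $w=\int_0^\infty p(s)e^{-s}ds$ and $N=|\{i\in V:p_i(1)\ge1/(8|U|)\}|$. Then*

$$\sum_k\frac1{w_k}\int_0^\infty p_k(s)h_k(s)e^{-s}\,ds\le C\big(Y(1)+\sqrt N\big).$$

We control $N$ by applying the same potential a second time, at the single level $s=1$.

### 4.3. Proof Sketch for the Lower Bound

We give the optimal arms a small constant loss, so their estimates stay close together. The suboptimal arms have Bernoulli losses, and their noisier estimates sometimes move ahead of this group.

An arm that is far ahead is pulled often, so its estimate fluctuates less. The arms just behind it are pulled much more rarely, so they keep fluctuating and overtake it. Repeated overtaking raises the probability of a suboptimal pull from about $n/m$ to nearly $\sqrt{n/m}$. The gap needs about $m/\Delta^2$ rounds to undo this lead, which gives regret about $\sqrt{mn}/\Delta$. Appendix D proves the bound using a submartingale built from pairs of arms.

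## 5. Conclusion

Ties cost Fréchet FTPL an additive regret of $\sqrt{mn}/\Delta$ in the worst case, up to a subpolynomial factor. One rejection test removes this cost and also reduces the resampling budget. Our upper bounds are specific to the Fréchet distribution, and their constants are not optimized. The lower bound needs at least two suboptimal arms and polynomially small gaps. We leave the other cases open.

## A. Details of Related Literature

Comparing a policy with its restriction to the optimal arms is the idea of Ito (2021). Jin et al. (2023) extended it to other regularizers through a monotonicity argument, with an extra term $m\log T/\Delta_{\min}$. Our potential $H$ expresses this comparison in the potential framework of Abernethy et al. (2015). Lemmas 6 and 7 hold for steps of any size, which is how we avoid an additive $K$. The self-bounding step follows Wei & Luo (2018) and Zimmert & Seldin (2021).

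Kim & Tewari (2019) related Fréchet-type tails to the Tsallis entropy, and showed that i.i.d. perturbations cannot reproduce it exactly for $K\ge4$. Steps 4 and 5 of Algorithm 1 apply the conditioning principle of Chen et al. (2025) to a different event.

For purely stochastic policies, bounds involving $\log(T\Delta_i^2)$ and sharper ones are known (Auer & Ortner, 2010; Lattimore, 2018). Ji et al. (2026) study stochastic minimax regret with multiple optimal arms.

## B. Proofs of Lemmas on the Algorithm

### B.1. Proof of Lemma 1

The pair $(I,Z)$ has density

$$f(z+\lambda_i)\prod_{j\ne i}F(z+\lambda_j)=2(z+\lambda_i)^{-3}e^{-S(z)}.$$

Substitute $s=S(z)$. Since $p_i(0+)=0$, Fubini's theorem gives

$$\mathbb P[I=i,\ S(Z)\le b]=\int_0^bp_i'(s)e^{-s}ds=\int_0^\infty p_i(s\wedge b)e^{-s}ds.$$

For $b=1$, the sum over $i$ is $\int_0^\infty(s\wedge1)e^{-s}ds=\alpha$. The last claim follows from $p_i(1)\mathbf 1[s\ge1]\le p_i(s\wedge1)\le p_i(1)$. ∎

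### B.2. Proof of Lemma 2

We have $\alpha w_{t,i}=\mathbb P[I=i,\ S(Z)\le1]$, so Lemma 1 gives the bounds on $w_t$.

Put $\nu=z(1)$, so that $\nu/2<\tilde\nu\le\nu$. Suppose $I_t=i$. Success in Step 4 implies $r'_i-\lambda_i=Z'\ge\nu$, and hence implies $\mathcal A$. Also,

$$\mathbb P(\mathcal A)\le(\lambda_i+\tilde\nu)^{-2}\le4p_i(1).$$

Each conditioned draw therefore succeeds with probability $\pi_t=\alpha w_{t,i}/\mathbb P(\mathcal A)\ge1/(4e)$, and $W_t=\pi_tM_t/w_{t,i}$.

The second-moment bound in (1) follows from (2). Step 2 fails with probability $e^{-G_t}$, so the relative downward bias of $\hat\ell_{t,i}$ is at most

$$e^{-G_t}+e^{-G_t/(4e)}\le\frac2{t+1}\le t^{-1/2}.$$

The expected number of draws is at most $1/\alpha+4e<13$. ∎

## C. Proofs of the Upper Bounds

### C.1. Proof of Lemma 6

Let $p$ attain $\Phi_{[K]}(L,\beta')$, and let $q$ attain $\Phi_U(L,\beta)$. Since $\sum_U(q_j-p_j)=\sum_Vp_i$, we can choose $d_j\in[0,(q_j-p_j)_+]$ with $\sum_Ud_j=\sum_Vp_i$.

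The vector equal to $q-d$ on $U$ and to $p$ on $V$ is feasible for $\Phi_{[K]}$. The vector $p+d$ on $U$ is feasible for $\Phi_U$. These two vectors sum to $p+q$, so the total linear term is unchanged. Concavity gives

$$\sqrt{p_j+d_j}-\sqrt{p_j}\ge\sqrt{q_j}-\sqrt{q_j-d_j}\ge0.$$

Using $\beta'>\beta$, we obtain

$$\Phi_{[K]}(L,\beta)+\Phi_U(L,\beta')\ge\Phi_{[K]}(L,\beta')+\Phi_U(L,\beta)-2(\beta'-\beta)\sum_{i\in V}\sqrt{p_i}.$$

Rearranging proves the lemma. ∎

### C.2. Proof of Lemma 7

We omit the argument $\beta=1$. We have $\partial_kH=-(p_k-q_k)$. Differentiating $S(z)=s$ gives $\partial z/\partial\lambda_k=-y_k^3/\sum_iy_i^3\in[-1,0]$. Thus raising $\lambda_k$ lowers $p_k$ and raises every other $p_i$. Moreover,

$$\partial_k^2\Phi_{[K]}=-\partial_kp_k=2\psi\Big(y_k^3,\sum_{i\ne k}y_i^3\Big),\qquad\psi(a,b)=\frac{ab}{a+b}.$$

It suffices to bound the Taylor remainder $\int_0^X(X-x)\,\partial_k^2H(\lambda+xe_k)\,dx$ by $X^2p_kh_k$.

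If $k\in V$, the second derivative along the path is at most twice the initial value of $y_k^3$. This proves the claim for $V$.

Now let $k=j\in U$. Put $a=y_j^3$, $b=\sum_{i\in U\setminus\{j\}}y_i^3$ and $v=\sum_{i\in V}y_i^3$. The function $\psi$ is nondecreasing in both arguments and $q\ge p$ on $U$. Hence

$$\partial_j^2H\le2\psi(a,b+v)-2\psi(a,b)=2g,\qquad g=\frac{a^2v}{(a+b)(a+b+v)}.$$

Along the path, $a$ decreases while $b$ and $v$ do not decrease. Therefore

$$\partial_j^2H(\lambda+xe_j)\le16g(0)\quad\text{whenever }v(x)\le8v(0).\tag{3}$$

At $x=0$, let $u=a+b\ge\rho_jy_j^3$. Since $v/(u+v)\le\min\{1,(v/u)^{1/3}\}$ and $v^{1/3}\le Y$,

$$\frac{g(0)}{p_j}=\frac{y_j^4}{u}\cdot\frac v{u+v}\le\min\Big\{\frac{y_j}{\rho_j},\frac Y{\rho_j^{4/3}}\Big\}.\tag{4}$$

*Case 1: some arm $k'\ne j$ minimizes $\lambda$.* The other arms gain total mass at most $p_j\le p_{k'}$, so $p_{k'}$ at most doubles. When $z$ falls by $d$, each $p_i$ with $i\ne j$ is multiplied by $(1-dy_i)^{-2}$. This factor is largest for $k'$. Thus $v(x)\le2^{3/2}v(0)$ for all $x$, and (3) and (4) give the claim.

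*Case 2: $j$ is the unique minimizer.* Here $\rho_j=1$ and $\bar y:=\max_Vy_i\le\min\{y_j,Y\}$. Let $x_0=1/(2\bar y)$. For $x\le x_0$, the value $z$ falls by at most $x_0$. Each $y_i$ with $i\in V$ then at most doubles, so (3) applies.

For $x>x_0$, we use $\partial_j^2H\le-\partial_jp_j$. This part of the remainder is at most

$$(X-x_0)_+\,p_j\le\frac{X^2p_j}{4x_0}=\frac{X^2p_j\bar y}2.$$

Adding the two parts and using (4) proves the claim.

Finally, $\sum_{\rho\ge1}\rho^{-4/3}\le4$ gives $\sum_kh_k\le37Y$. ∎

### C.3. Proof of Lemma 8

Shift $\lambda$ so that its minimum is zero. Put $\nu=z(1)$ and

$$\kappa_k=\frac1{w_k}\int_0^\infty y_k(s)^3e^{-s}ds,\qquad I_{k,l}=\int_0^\infty(z+\lambda_k)^{-l}e^{-S(z)}dz.$$

Integration by parts gives $\kappa_k=3I_{k,4}/(2I_{k,3})$. Lemma 5 of Honda et al. (2023), restated as Lemma 11 of Chen et al. (2025), says that $I_{k,4}/I_{k,3}\le\frac12\sqrt{\pi/\sigma_k}$. Hence $\kappa_k\le2/\sqrt{\sigma_k}$.

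Let $V_0=\{i\in V:\lambda_i<\nu\}$. For $i\in V\setminus V_0$ and every $s$,

$$y_i(s)\le1/\lambda_i\le2y_i(1).$$

The arms in $V$ therefore contribute $\sum_V\kappa_i\le2Y(1)+4\sqrt{|V_0|}$.

If $V_0$ is empty, then $Y(s)\le2Y(1)$ for all $s$, and the arms in $U$ contribute at most $72Y(1)$. Otherwise they contribute at most

$$9\sum_{j\in U}\kappa_j/\rho_j\le18\sum_{\rho\ge1}\rho^{-3/2}\le54\sqrt{|V_0|}.$$

It remains to bound $|V_0|$. Each $i\in V_0$ has $p_i(1)>1/(4\nu^2)$, so $|V_0|\le4\nu^2$. If $\nu^2\le2|U|$, the same inequality gives $|V_0|\le N$. If $\nu^2>2|U|$, then $y_k(1)\le1/\nu$ gives $\sum_Up_j(1)<1/2$. In that case $Y(1)\ge\nu\sum_Vp_i(1)\ge\nu/2$, and so $\sqrt{|V_0|}\le4Y(1)$. ∎

### C.4. A Common Regret Inequality

Let $\beta_t=1/\eta_t$ and $\beta_0=0$. We have $H(L,\beta)=\beta H(L/\beta,1)$, $H(0,0)=0$ and $H\ge0$. At most one coordinate of $\hat\ell_t$ is nonzero, so Lemmas 6 and 7 telescope to

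$$\sum_{t\le T}\langle p_t(s)-q_t(s),\hat\ell_t\rangle\le\sum_{t\le T}\Big(2(\beta_t-\beta_{t-1})Y_t(s)+\eta_t\sum_kp_{t,k}(s)h_{t,k}(s)\hat\ell_{t,k}^2\Big).$$

Take expectations using (1). Since $p_t-q_t\le0$ on $U$, the downward bias costs something only on $V$. With $\beta_t-\beta_{t-1}\le1/(c\sqrt t)$, we obtain

$$\mathbb E\sum_{t\le T}\langle p_t(s)-q_t(s),\mu_t\rangle\le\mathbb E\sum_{t\le T}\frac1{\sqrt t}\Big(\frac2cY_t(s)+\sum_{i\in V}p_{t,i}(s)+2c\sum_k\frac{p_{t,k}(s)h_{t,k}(s)}{w_{t,k}}\Big).\tag{5}$$

Both policies satisfy $w_t\ge p_t(1)/e$. So for both policies and every $s\le1$,

$$\mathbb E\sum_{t\le T}\langle p_t(s)-q_t(s),\mu_t\rangle\le C\,\mathbb E\sum_{t\le T}\sum_{i\in V}\sqrt{p_{t,i}(1)/t}.\tag{6}$$

In the stochastic setting we write $\tilde{\mathcal R}(T)=\mathbb E\sum_{t\le T}\sum_i\Delta_ip_{t,i}(1)$.

### C.5. Proof of Theorem 3

The expected number of rounds in which Step 2 fails is at most $\sum_te^{-G_t}\le1$. These rounds add at most $1$ to the adversarial regret and at most $\max_i\Delta_i$ to the stochastic regret.

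*Adversarial setting.* Let $U=\{i^*\}$ be the comparator arm, so that $q_t(s)=se_{i^*}$. Integrate (6) at level $s\wedge1$ against $e^{-s}ds/\alpha$. By Lemma 1, the left side becomes $\mathbb E\sum_t\langle w_t-e_{i^*},\mu_t\rangle$. The right side is at most $C\sqrt{KT}$.

*Stochastic setting.* Let $U=\{i:\Delta_i\le T^{-1/2}\}$ and $\epsilon_0=\max_U\Delta_i$. Inequality (6) at $s=1$ gives

$$\tilde{\mathcal R}(T)\le\epsilon_0T+C\,\mathbb E\sum_{i\in V}\sum_{t\le T}\sqrt{p_{t,i}(1)/t}.$$

This also holds trivially if $V$ is empty. For $i\in V$, the rounds $t\le\Delta_i^{-2}$ contribute at most $2C/\Delta_i$. For later rounds, use $C\sqrt{p/t}\le\Delta_ip/2+C^2/(2t\Delta_i)$. Rearranging yields

$$\tilde{\mathcal R}(T)\le2\epsilon_0T+C\sum_{i\in V}\frac{1+\log(T\Delta_i^2)}{\Delta_i}.$$

By Lemma 2, $\mathcal R(T)\le\tilde{\mathcal R}(T)/\alpha+\max_i\Delta_i$. We have $x\le2\log(1+x)$ for $0\le x\le1$, and $1+\log x\le3\log(1+x)$ for $x\ge1$. Hence each term is at most a constant times the sum in the theorem. ∎

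### C.6. Proof of Theorem 4

Integrate (5) against $e^{-s}ds$. By Lemma 1, $p_t(s)$ integrates to $w_t$, and $q_t(s)$ integrates to a probability vector $\bar q_t$ on $U$. Jensen's inequality gives $\int y_{t,i}(s)e^{-s}ds\le\sqrt{w_{t,i}}$. Lemma 8 and $p_t(1)\le ew_t$ then yield

$$\mathbb E\sum_{t\le T}\langle w_t-\bar q_t,\mu_t\rangle\le C\,\mathbb E\sum_{t\le T}\frac1{\sqrt t}\Big(\sum_{i\in V}\sqrt{w_{t,i}}+\sqrt{N_t}\Big).\tag{7}$$

Taking $U=\{i^*\}$ proves the adversarial bound.

In the stochastic setting, let $U$ be the set of optimal arms. The left side of (7) is then $\mathcal R(T)$. By (6) and Cauchy–Schwarz, every horizon $k$ satisfies $\tilde{\mathcal R}(k)\le C(\Gamma\log(ek)\tilde{\mathcal R}(k))^{1/2}$. Hence $\tilde{\mathcal R}(k)\le C\Gamma\log(ek)$, and the definition of $N_t$ gives

$$\sum_{t\le k}\mathbb E[N_t]\le\frac{8m}{\Delta_{\min}}\tilde{\mathcal R}(k)\le CQ\log(ek).$$

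Let $k=T\wedge\lceil Q\rceil$. By Cauchy–Schwarz,

$$\sum_{t\le k}\mathbb E\sqrt{N_t/t}\le C\sqrt Q\log(ek).$$

If $T>k$, then $k\ge Q$. As $N_t$ is an integer, $\sqrt{N_t}\le N_t$. Summing over dyadic blocks gives

$$\sum_{t>k}\mathbb E\sqrt{N_t/t}\le\sum_{l\ge0}\frac{CQ\log(e2^{l+1}k)}{\sqrt{2^lk}}\le C\sqrt Q\log(ek).$$

Applying Cauchy–Schwarz to the first term of (7) as well, we get

$$\mathcal R(T)\le C\sqrt{\Gamma\log(eT)\,\mathcal R(T)}+C\sqrt Q\log\big(e(T\wedge Q)\big).$$

Solving for $\mathcal R(T)$ proves the theorem. ∎

## D. Proof of the Lower Bound

In this appendix, constants may depend on $\mathcal D,c,a,\delta$. Asymptotic notation refers to $m\to\infty$, uniformly in $n$, $\Delta$ and the estimator. Since $\delta$ is arbitrary, it suffices to prove Theorem 5 with $m^{-4\delta}$ in place of $m^{-\delta}$.

The assumptions on $\mathcal D$ give $1-F(x)=\Theta(1/(1+x^2))$ on $[0,\infty)$, and $\log F(x)\sim-x^{-2}$ as $x\to\infty$.

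### D.1. The Instance

Set

$$\Lambda=\log m,\qquad\varepsilon=\Lambda^{-3/2},\qquad\xi=\Lambda^{-1/4},$$

$$T_0=\Big\lceil\frac m{\Delta^2\Lambda^2}\Big\rceil,\qquad B=\sqrt{m/\Lambda},\qquad x_*=B\sqrt{T_0}.$$

For large $m$,

$$m^3/\Lambda^2\le T_0\le m/(3\Delta^2),\qquad\log T_0=O(\Lambda),\qquad\Delta T_0=O(x_*\Lambda^{-1/2}).$$

The $m$ arms in $U$ have constant loss $\varepsilon$. The $n$ arms in $V$ have Bernoulli losses with mean $\varepsilon+\Delta$. The proof uses only that the losses in $U$ are constants in $[\varepsilon,\varepsilon+\Delta]$ with minimum $\varepsilon$, which justifies Remark 2. We have $\mathbb E[\ell_{t,j}^2]\le v_j$, where $v_j=4\varepsilon^2$ on $U$ and $v_j=2\varepsilon$ on $V$.

Define

$$X_{t,j}=\hat L_{t,j}-\varepsilon(t-1),\qquad\lambda_t=\eta_tX_t,\qquad M_{t,j}=\sum_{u<t}(\hat\ell_{u,j}-\mathbb E_u\hat\ell_{u,j}).$$

FTPL pulls the maximizer of $r_j-\lambda_{t,j}$. By (1),

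$$-2\sqrt t\le X_{t,j}-M_{t,j}\le\Delta t.\tag{8}$$

### D.2. Concentration of the Optimal Arms

Let $\tau_0$ be the first round with $\min_j\lambda_{t,j}<-\sqrt m$. Call round $t$ *regular* if

$$t<\tau_0,\qquad\min_{j\in U}X_{t,j}\ge-\xi x_*,\qquad\frac1m\sum_{j\in U}X_{t,j}\le\xi x_*.$$

Let $\zeta$ be the first round that is not regular.

**Lemma 9.** *We have $\mathbb P[\zeta\le3T_0]\le1/m$. Moreover, the event*

$$\mathcal E=\Big\{\zeta>T_0,\ \frac1n\sum_{i\in V}X_{T_0,i}\le x_*\Big\}$$

*has probability at least $1/2$.*

*Proof.* Let $t<\tau_0$ and $t\le3T_0$. Arm $j$ is pulled if $r_j>2\sqrt m+(\lambda_{t,j})_+$ and all other perturbations are at most $\sqrt m$. Since $K\le2m$ and $F(\sqrt m)^{2m}\to e^{-2}$, we obtain, using (8),

$$1/w_{t,j}\le C\big(m+(\lambda_{t,j})_+^2\big)\le C'\big(m+(M_{t,j})_+^2/t\big).\tag{9}$$

*Second moments.* By (1) and (9), the numbers $a_t=\mathbb E[M_{t\wedge\tau_0,j}^2]$ satisfy

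$$a_{t+1}\le(1+Cv_j/t)a_t+Cv_jm.$$

Since $v_j\log T_0=o(1)$, it follows that

$$\mathbb E[M_{t\wedge\tau_0,j}^2]\le Cv_jmT_0\qquad(t\le3T_0).\tag{10}$$

*Lower tails.* Fix $k\le3T_0$. Put $\beta=\sqrt{\Lambda/(v_jmk)}\le1$ and $J_t=1+e^{-\beta M_{t,j}}$. The increments of $M_{t,j}$ are at least $-1$. We use $e^x\le1+x+x^2$ for $x\le1$, and $x^2e^{-x}\le1$ for $x\ge0$. With (1) and (9), these give, for $t<\tau_0\wedge k$,

$$\mathbb E_t[J_{t+1}]\le(1+C\beta^2v_jm+Cv_j/t)J_t.$$

The product of these factors over $t<k$ is at most $e^{C\Lambda}$. By the maximal inequality for nonnegative supermartingales, a large enough constant $C_1$ satisfies

$$\mathbb P\Big[\min_{t\le k\wedge\tau_0}M_{t,j}\le-C_1\sqrt{v_jmk\Lambda}\Big]\le2e^{(C-C_1)\Lambda}\le m^{-3}.$$

Take a union bound over all arms, and over $k=3T_0$ and the powers of two below it. With probability $1-O(\Lambda/m^2)$,

$$M_{t,j}\ge-C\sqrt{v_jmt\Lambda}\qquad\text{for all }j\text{ and all }t\le3T_0\wedge\tau_0.$$

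On this event, (8) and $v_j\Lambda=o(1)$ give $\lambda_{t,j}\ge-o(\sqrt m)$ in the same range, so $\tau_0>3T_0$. For $j\in U$, the same bound gives $X_{t,j}\ge-O(x_*\Lambda^{-1/2})\ge-\xi x_*$.

*Averages.* Distinct coordinates of $\hat\ell_t$ have zero product and hence nonpositive conditional covariance. By (10), the average of the stopped martingales over $U$ has second moment at most $C\varepsilon^2T_0$. By Doob's inequality, it exceeds $\xi x_*/2$ by round $3T_0$ with probability $o(1/m)$. Together with (8), this proves the first claim.

By (10), the stopped average over $V$ at round $T_0$ has second moment at most $C\varepsilon mT_0=o(x_*^2)$. Chebyshev's inequality and (8) prove the second claim. ∎

### D.3. Selection Probabilities of the Suboptimal Arms

Let $\omega=\sqrt{n/m}$, and for $k=2,3$ put

$$B_k=\Big(\frac m{\log(m^{k\delta}/\omega)}\Big)^{1/2}.$$

Each of $B_2$, $B_3$ and $B_2-B_3$ is $\Theta(B)$, and

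$$F(B_k+o(B))^m=\omega\,m^{-k\delta+o(1)}.\tag{11}$$

Let $\tau$ be the first round $t\ge T_0$ with $\min_{i\in V}\lambda_{t,i}\le-B_3$. Put $b=\sqrt{nT_0}$ and $\chi=m^{-\delta}\sqrt{m/n}$.

**Lemma 10.** *There is a constant $C_2\ge1$ with the following property. In each round $t\in[T_0,2T_0]$ with $t<\tau\wedge\zeta$, there is a set of at most $nm^{-\delta+o(1)}$ exceptional arms in $V$, determined by the history. If $i\in V$ is not exceptional, $i'\in V\setminus\{i\}$, and $g=X_{t,i}-X_{t,i'}\ge0$, then*

$$w_{t,i}\le\bar w(g):=\frac{C_2}m\Big(1+\frac\chi{1+g^2/b^2}\Big).$$

*Proof.* We condition on the history and omit $t$. Concavity of $\log F$ and regularity give

$$F_U(z):=\prod_{j\in U}F(z+\lambda_j)\le F(z+c\xi B)^m.$$

Let $Z=\max_j(r_j-\lambda_j)$ and $u_i=\mathbb P[I_t=i,\ Z\le B_2]$. By (11),

$$\sum_{i\in V}u_i\le F_U(B_2)\le\omega m^{-2\delta+o(1)}.$$

Call $i$ exceptional if $u_i>\omega m^{-\delta}/n=\chi/m$. There are at most $nm^{-\delta+o(1)}$ such arms.

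For $i$ to beat $i'$, we need $r_i\ge\eta_tg$. This event is independent of the perturbations in $U$, so

$$u_i\le\frac{CF_U(B_2)}{1+g^2/T_0}.$$

If $i$ is not exceptional, combining the two bounds on $u_i$ gives $u_i\le C(\chi/m)/(1+g^2/b^2)$.

For $z\ge B_2$, we have $z+\lambda_i\ge z-B_3\ge z/C$, and $F_U(z)\le F(2z)^m\le e^{-m/(5z^2)}$. Therefore

$$w_i-u_i\le\int_{B_2}^\infty f(z+\lambda_i)F_U(z)\,dz\le C\int_0^\infty z^{-3}e^{-m/(5z^2)}dz\le\frac{C'}m.$$

Adding the bounds proves the lemma. ∎

### D.4. A Suboptimal Arm Gains a Large Lead

**Lemma 11.** $\mathbb P[\tau\le2T_0]\ge m^{-o(1)}$.

*Proof.* Let $\theta=\Lambda^{3/4}/x_*$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(g)=\pi^{-1}\arctan(g/b)$, and put

$$\Psi(x,x')=\exp\big(-\theta(x+x'-\varphi(x-x'))\big).$$

The function $\varphi$ is even and convex, with $|\varphi'|\le1/2$. Thus $\Psi$ is symmetric, convex and decreasing in each argument, and

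$$\partial_1\Psi+\partial_2\Psi=-2\theta\Psi,\qquad e^{-\theta(x+x')}\le\Psi\le e^{-2\theta\min(x,x')}.\tag{12}$$

Since $\theta b=\Lambda^{5/4}\sqrt{n/m}$, we have $1/(\pi\theta b)\ge\chi$ for large $m$. Hence, with $g=x-x'$,

$$\partial_1^2\Psi=\Psi\big(\theta^2(1-\varphi'(g))^2+\theta\varphi''(g)\big)\ge\theta^2\Psi\Big(\frac14+\frac\chi{1+g^2/b^2}\Big).\tag{13}$$

*One pair.* Fix a round as in Lemma 10, and distinct $i,i'\in V$ with $g=X_{t,i}-X_{t,i'}\ge0$. Write $\Psi_t=\Psi(X_{t,i},X_{t,i'})$ and

$$D(x)=\Psi(X_{t,i}+x,X_{t,i'})-\Psi_t-x\,\partial_1\Psi(X_{t,i},X_{t,i'})\ge0.$$

In one round, $\hat\ell_t$ raises at most one coordinate, and both coordinates are lowered by $\varepsilon$. By convexity, (1) and (12),

$$\mathbb E_t[\Psi_{t+1}]\ge e^{2\theta\varepsilon}\Big(\big(1-2\theta(\varepsilon+\Delta)\big)\Psi_t+\mathbb E_t[D(\hat\ell_{t,i})]\Big).\tag{14}$$

Suppose $i$ is not exceptional, and let $x_0=1/(4\bar w(g))\le m$. Note that $m\le b$ and $\theta m=o(1)$. Raising the first argument by at most $x_0$ therefore lowers $\Psi$ by a factor of at most $2$, and raises $1+g^2/b^2$ by a factor of at most $3$. By (13),

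$$D''(x)\ge\frac{\theta^2m\,\bar w(g)}{8C_2}\Psi_t\qquad(0\le x\le x_0).$$

Since $D(0)=D'(0)=0$ and $D(x)/x$ is nondecreasing,

$$D(x)\ge x\,\frac{\theta^2m}{64C_2}\Psi_t\qquad(x\ge x_0).$$

The loss is Bernoulli, so $\hat\ell_{t,i}>0$ has conditional probability at most $w_{t,i}\mu_i$. By (1) and Lemma 10,

$$\mathbb E_t\big[\hat\ell_{t,i}\mathbf 1[\hat\ell_{t,i}\ge x_0]\big]\ge\mu_i(1-t^{-1/2}-w_{t,i}x_0)\ge\varepsilon/2.$$

It follows that $\mathbb E_t[D(\hat\ell_{t,i})]\ge2\gamma\Psi_t$, where

$$\gamma=\frac{\varepsilon\theta^2m}{256C_2}=\frac\Lambda{256C_2T_0}.$$

Both $\theta\Delta=O(\Lambda^{1/4}/T_0)$ and $\theta^2$ are $o(\gamma)$. Using $e^{2\theta\varepsilon}\ge1+2\theta\varepsilon$ in (14), we conclude that

$$\mathbb E_t[\Psi_{t+1}]\ge\begin{cases}(1+\gamma)\Psi_t&\text{if neither arm is exceptional,}\\(1-\gamma)\Psi_t&\text{in all cases.}\end{cases}\tag{15}$$

*All pairs.* Let $\bar\Psi_t$ be the average over all pairs of distinct arms in $V$. Work on $\{\tau>T_0\}$. Coordinates fall by at most $\varepsilon$ per round, so $X_{t,i}\ge-Cx_*$ for $i\in V$ and $T_0\le t\le\tau\wedge2T_0$. By (12), every pair then has

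$$\Psi_t\le\Psi_{\max}:=e^{C\Lambda^{3/4}}=m^{o(1)}.$$

At most a fraction $m^{-\delta+o(1)}$ of the pairs contain an exceptional arm. So (15) gives, for large $m$,

$$\mathbb E_t[\bar\Psi_{t+1}]\ge(1+\gamma)\bar\Psi_t-\gamma m^{-\delta/2}.$$

Thus $(1+\gamma)^{-(t-T_0)}(\bar\Psi_t-m^{-\delta/2})$ is a bounded submartingale from round $T_0$ to round $\tau\wedge\zeta\wedge2T_0$.

On $\mathcal E$, Jensen's inequality and (12) give $\bar\Psi_{T_0}\ge e^{-2\Lambda^{3/4}}$. On $\mathcal E\cap\{\tau>T_0\}$, optional stopping yields

$$e^{-2\Lambda^{3/4}}-m^{-\delta/2}\le\Psi_{\max}\Big(\mathbb P_{T_0}[\tau\wedge\zeta\le2T_0]+(1+\gamma)^{-T_0}\Big),$$

where $\mathbb P_{T_0}$ conditions on the history before round $T_0$. Since $(1+\gamma)^{-T_0}=m^{-\Omega(1)}$, this conditional probability is at least $m^{-o(1)}$. On $\{\tau=T_0\}$ it equals one. Lemma 9 now gives

$$\mathbb P[\tau\le2T_0]\ge\tfrac12m^{-o(1)}-1/m=m^{-o(1)}.\qquad∎$$

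### D.5. Proof of Theorem 5

On $\{\tau\le2T_0\}$, let $i$ be an arm of $V$ minimizing $\lambda_{\tau,i}$, and let $h=\lceil T_0/\Lambda\rceil$. For $\tau\le t\le\tau+h$, we have $\eta_t/\eta_\tau=1-o(1)$ and $\Delta h=o(x_*)$. So, as long as $M_{t,i}-M_{\tau,i}\le\xi x_*$,

$$\lambda_{t,i}\le-B_3+o(B)<0.\tag{16}$$

In such rounds before $\tau_0$, (9) gives $1/w_{t,i}\le Cm$. Stop the martingale $M_{t,i}-M_{\tau,i}$ when it first exceeds $\xi x_*$, when $t\ge\tau_0$, or after $h$ rounds. Given the history at $\tau$, Chebyshev's inequality bounds the probability that the stopped value exceeds $\xi x_*$ by

$$\frac{C\varepsilon mh}{(\xi x_*)^2}=O(1/\Lambda).$$

By Lemmas 9 and 11, the following therefore hold together with probability at least $\frac12\mathbb P[\tau\le2T_0]-1/m\ge m^{-o(1)}$:

- $\tau\le2T_0$;
- all rounds up to $3T_0$ are regular;
- (16) holds for all $\tau\le t<\tau+h$.

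In each of these $h$ rounds, an arm of $V$ is pulled whenever $r_j<\lambda_{t,j}-\lambda_{t,i}$ for all $j\in U$. By regularity, (16) and (11),

$$\sum_{k\in V}w_{t,k}\ge F(B_3-o(B))^m=\omega\,m^{-3\delta-o(1)}.$$

Taking expectations,

$$\mathcal R(3T_0)\ge\Delta\,h\,\omega\,m^{-3\delta-o(1)}=m^{-3\delta-o(1)}\frac{\sqrt{mn}}\Delta\ge m^{-4\delta}\frac{\sqrt{mn}}\Delta$$

for large $m$. The stochastic regret is nondecreasing in the horizon and $3T_0\le m/\Delta^2$, which completes the proof. ∎
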